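\documentclass[authoryear,1p,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\la}{\lambda}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{Asymptotic sufficiency of shared segment lengths for assigning individuals to recently separated subpopulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what genotype data can reveal about the subpopulations to which $M$ individuals belong. The model is the exact coalescent with recombination on a genome of scaled length $R$. It allows any fixed finite history of splits, admixture, and bounded migration and coalescence rates, confined to the last $\tau$ units of time. We keep $MR\tau^2$ fixed and take $R$ polynomially larger than $M$. Up to an arbitrarily small amount of information per individual, the lengths of long shared segments are sufficient for the subpopulation labels, and the genotype matrix is equivalent to an explicit Poisson random graph. This graph is the same for every number of markers, from a polylogarithmic multiple of $\sqrt{R/M}$ up to complete unphased sequences. With polylogarithmically fewer than $\sqrt{R/M}$ markers, the information per individual vanishes. For a clean split into equal, equally sampled parts at a known time, the number of parts can be estimated from genotypes when $MR\tau^2>1$. For two parts, no method assigns individuals better than chance when $MR\tau^2<1$.
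\end{abstract}
\end{frontmatter}

\section{Introduction}

Genotype data are routinely used to count the subpopulations in a sample and to assign individuals to them. In designing such a study one must choose between more individuals and more markers. For principal component analysis (PCA) of $M$ individuals at $N$ unlinked markers, \citet{PPR} proposed that two subpopulations become visible when $F_{ST}>1/\sqrt{MN}$, so that only the product $MN$ matters. \citet{BBS} proved that $K$ well differentiated subpopulations produce $K$ large eigenvalues, and concluded from their cutoff that individuals matter more than markers and that thinning the markers costs little.

Both statements concern one technique and independent markers. Markers on a finite genome are linked, and methods that use linkage can resolve finer structure than PCA \citep{Lawson}. One such method clusters the graph in which individuals are joined when they share long segments identical by descent \citep{Han}. The expected numbers of such segments are well understood \citep{Palamara,PalamaraPeer,RalphCoop,Carmi}, and they are often treated as independent Poisson counts \citep{Ringbauer}. These works do not tell us how much is lost when the data are reduced to segments, or how well the best possible method could do. The obstacle is that the likelihood under the coalescent with recombination is intractable. The impossibility results that we know of concern demographic parameters or species trees, and mostly start from independent loci or from summaries of the data \citep{KMRR,TerhorstSong,MosselRoch,KKMMR,JP}.

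In this paper we answer both questions for subpopulations of recent origin, on a genome whose scaled length is polynomially larger than the sample size. We work in the critical regime in which each individual shares a bounded number of segments that are younger than the subpopulations. For any fixed finite history with bounded rates, we show that the unphased genotype matrix says asymptotically no more about the labels, per individual, than the lengths of the shared segments do. For phased data one must add the number of mismatches on each segment. In both cases the data can be replaced by a Poisson random graph with an explicit likelihood.

In this regime the conclusion of \citet{BBS} therefore holds in a strong form, and for the optimal method. Outside a polylogarithmic window, the number of markers in a genotype matrix is either too small to give any information per individual, or already as good as complete unphased sequences.

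The limiting graph is a labelled stochastic block model in the sense of \citet{HLM}. For two symmetric classes its threshold is the Kesten--Stigum bound \citep{KS,LMX,SM}, so our reduction yields exact resolution limits. The threshold of the graph model is not new. We include a proof because we need one that tolerates the errors made in the reduction.

\section{Methods}\label{Sec:methods}

We sample $M$ diploid individuals, hence $n=2M$ genomes. Individual $i$ comes from subpopulation $\sigma_i\in\{1,\dots,K\}$. The genome is the interval $(0,R)$. Ancestry follows the coalescent with recombination \citep{Hudson,GM} in a subdivided population \citep{Notohara}, with no Markov approximation along the genome.

Time runs backwards. A \emph{lineage} records, for each site, the set of sampled genomes that inherit the site from it. Its \emph{support} is the set of sites at which this set is nonempty. At time $0$ each genome is a lineage, located in the deme given by its label. A lineage whose support has convex hull $(x_1,x_2)$ splits in two at rate $x_2-x_1$, at a uniform point of the hull. Two lineages in the same deme merge at the coalescence rate of the deme. Mutations fall on a lineage at rate $\mu$ per unit length of support, and a mutation carried by some but not all genomes is a \emph{marker}. Random thinning of markers amounts to lowering $\mu$.

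At times $t\ge\tau$ there is one deme, with coalescence rate $1$. The more recent \emph{history} is described in the variable $s=t/\tau\in(0,1)$ and does not change with $M$. It has finitely many demes, among them $1,\dots,K$. Deme $\alpha$ has a measurable coalescence rate $\kappa_\alpha(s)\le\bar\kappa$ per unit of $t$, where $\bar\kappa\ge1$. Each lineage has \emph{opportunities} to move at finitely many fixed values of $s\in(0,1)$, and at the points of a Poisson process of rate $\omega\ge0$ in $s$. At each opportunity it moves according to a stochastic matrix that may depend on $s$. This covers population trees, admixture graphs, unsampled populations and isolation with migration.

We fix $\la,\zeta,\mu_0>0$, write $\ell=\log R$, and let $M\to\infty$ with
\begin{equation}\label{A1}
MR\tau^2=\la,\qquad M^{1+\zeta}\le R\le M^{1/\zeta}.
\end{equation}
The data $D$ are the positions of the markers, together with either the $M\times N$ matrix $\mC$ of mutant allele counts (\emph{genotypes}) or the $n\times N$ matrix of alleles (\emph{phased data}). We assume the following, which also defines a parameter $\nu$:
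\begin{equation}\label{A2}
\begin{aligned}
&\text{genotypes:} && \tau\ell^3\le\mu\le\mu_0, && \nu=0;\\
&\text{phased data:} && \mu=\mu_0, && \nu=\mu_0.
\end{aligned}
\end{equation}

\subsection{The observed graph and the Poisson graph}

A \emph{binning} is a finite family of disjoint \emph{cells} $B=(z_1,z_2]\times\{k\}$, with $0<z_1<z_2<\infty$ and $k\in\{0,1,\dots\}$. For genotypes only $k=0$ is used.

A \emph{comparison} of two individuals is a pair $(\mathcal I,\mathcal I')$ of sets of genomes. For genotypes there is one comparison, in which $\mathcal I$ and $\mathcal I'$ are the two individuals. For phased data there are four, each taking one genome from each individual. A marker is \emph{discordant} if all of $\mathcal I$ carries one allele and all of $\mathcal I'$ carries the other. For genotypes these are the opposite homozygotes, as used by \citet{Henn}.

Cut the genome into windows of length $h=1/(\tau\ell)$ and discard the remainder. A window is \emph{quiet} for a comparison if it contains at most one discordant marker. A \emph{run} is a maximal string of quiet windows. Its \emph{mark} is $(z,k)$, where $z$ is $2\tau$ times its length. For phased data $k$ counts the discordant markers in the run outside its first and last windows, and for genotypes $k=0$. The \emph{observed graph} $\hat G$ joins two individuals if exactly one of their runs has its mark in a cell. The edge is labelled by that cell.

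Let $p_{r,\alpha}(s)$ be the probability that a lineage started in $r$ is in deme $\alpha$ at time $s\tau$. Put
\[
\kappa_{r,r'}(s)=\sum_\alpha p_{r,\alpha}(s)p_{r',\alpha}(s)\kappa_\alpha(s)\quad(s<1),\qquad \kappa_{r,r'}(s)=1\quad(s\ge1).
\]
With $\Poi(k;x)=e^{-x}x^k/k!$, let
\begin{equation}\label{frr}
f_{r,r'}(z,k)=\int_0^\infty\kappa_{r,r'}(s)\,2s^2e^{-sz}\Poi(k;\nu sz)\,ds.
\end{equation}
We write $f$ for the same integral with $\kappa_{r,r'}\equiv1$, and $f_{r,r'}(B)$, $f(B)$ for the integrals over a cell. The \emph{Poisson graph} $G$ is defined as follows. Given $\sigma$, the numbers of edges labelled $B$ between individuals $i<j$ are independent Poisson variables with means
\begin{equation}\label{means}
\frac{4\la}{M}f_{\sigma_i,\sigma_j}(B).
\end{equation}
For genotypes, the law of $G$ does not involve $\mu$.

\subsection{Summary}

Theorem \ref{T1} states that, under \eqref{A1} and \eqref{A2} and for a suitable binning, $D$, $\hat G$ and $G$ contain the same information about $\sigma$, up to an arbitrarily small amount per individual. Corollary \ref{C1} translates this into accuracy of assignment. Theorem \ref{T2} shows that the lower bound on $\mu$ in \eqref{A2} is necessary up to a power of $\ell$. Theorem \ref{T3} gives exact thresholds for a symmetric history.

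\section{Results and Discussion}

\subsection{Individuals and markers}

The expected number of markers is asymptotic to $2\mu R\log M$. So Theorem \ref{T1} applies to genotypes once $N$ is of order $\ell^4\sqrt{R/M}$, and Theorem \ref{T2} applies when $N$ is of order at most $\ell^{-3}\sqrt{R/M}$. The dividing quantity $\sqrt{\la R/M}=R\tau$ is the mean number of crossovers in the ancestry of one genome since the subpopulations separated. A polylogarithmic number of markers between successive crossovers is enough. Beyond that, the sample size acts through $\la=MR\tau^2$, and further markers have no effect in the limit.

It may seem surprising that sequencing does not help, since the mutations on a shared segment indicate its age. In unphased data these mutations appear as singletons of an individual. They are swamped by the far more numerous singletons on the individual's other genome. Phased data separate the two kinds, which is why $\mu$ enters \eqref{frr} in that case.

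\subsection{A population divided into equal parts}\label{Sec:island}

In the \emph{island history} there are $K$ demes, each with coalescence rate $K$, so the total size is that of the ancestral population. A lineage jumps to a uniformly chosen deme at rate $\omega$ in the variable $s$. The case $\omega=0$ is a clean split. Here $f_{r,r'}=f+(K1_{r=r'}-1)g$, and we define $\gamma$ from $g$:
\begin{equation}\label{gamma}
g(z,k)=\int_0^1e^{-2\omega s}\,2s^2e^{-sz}\Poi(k;\nu sz)\,ds,\qquad
\gamma=\sum_k\int_0^\infty\frac{g(z,k)^2}{f(z,k)}\,dz.
\end{equation}
For genotypes only the term $k=0$ is present. By Theorem \ref{T3}, the threshold for assignment to two equally sampled demes is $4\la\gamma=1$. For a clean split it reads
\begin{equation}\label{threshold}
MR\tau^2=\frac14\left(1+\frac1{\sqrt{1+\nu}}\right)^2 .
\end{equation}

Suppose that each of the two subpopulations has $N_e$ diploid members and that the genome has $L$ Morgans. The unit of time is then $4N_e$ generations, $R=4N_eL$, and $F_{ST}\approx2\tau$. For genotypes \eqref{threshold} becomes
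\[
F_{ST}=\frac{1}{\sqrt{M\,N_eL}}.
\]
This is the formula of \citet{PPR} with the number of markers replaced by $N_eL$. It applies even when $N$ is polynomially smaller than $N_eL$. Structure is then detectable although $MNF_{ST}^2\to0$.

The corresponding age of the split is $2\sqrt{N_e/(ML)}$ generations. For $N_e=10^7$, $L=35$ and $M=1000$ this is about $34$ generations. Perfectly phased sequences with $\mu=1$ lower it to about $29$, and no fixed mutation rate lowers it below one half of the value for genotypes.

\subsection{Practical comments on using theory}

These numbers come from asymptotic formulas and have not been checked by simulation. The model has one chromosome, uniform rates and no genotyping errors. The coalescent also ignores the pedigree, which matters in the last few generations \citep{Wakeley}.

Our notion of sufficiency allows a small loss of information per individual. It suits the assignment of individuals, but it does not give efficiency for a single demographic parameter. Likewise, below the threshold we prove that assignment is impossible, and we make no claim about testing $K=1$ against $K=2$. The estimator of $K$ in Theorem \ref{T3} uses an exhaustive search, and we make no claim about fast algorithms.

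\section{Theory}\label{Sec:theory}

We write $\Ent$ for Shannon entropy and $\Inf$ for mutual information, both with natural logarithms.

\begin{theorem}\label{T1}
Fix a history as in Section \ref{Sec:methods} and assume \eqref{A1} and \eqref{A2}. For every $\eta>0$ there are a binning, and a coupling of $D$ and $G$ given $\sigma$, such that for all large $M$ and every distribution of $\sigma$ on $\{1,\dots,K\}^M$,
\begin{equation}\label{main}
\max\left\{\Ent(\sigma\mid D),\ \Ent(\sigma\mid\hat G),\ \Ent(\sigma\mid G)\right\}\le\Ent(\sigma\mid D,G)+\eta M.
\end{equation}
For genotypes, the same binning serves for all $\mu$ in the range \eqref{A2}.
\end{theorem}

\begin{remark}
Since $\hat G$ is a function of $D$, \eqref{main} gives $\Inf(\sigma;D_1\mid D_2)\le\eta M$ for any $D_1,D_2\in\{D,\hat G,G\}$. The case $D_1=D$, $D_2=\hat G$ is the asymptotic sufficiency of the title. No rank condition on the subpopulations is needed.
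\end{remark}

Let the labels be independent and identically distributed. For $0\le\delta<1$, let $\acc_\delta(D)$ be the largest probability of correctly assigning a given individual, using $D$ and a reference panel of $\lfloor\delta M\rfloor$ other individuals whose labels are known.

\begin{corollary}\label{C1}
In the setting of Theorem \ref{T1} with such labels, let $0\le\delta<\delta'<1$ and $D_1,D_2\in\{D,\hat G,G\}$. Then for large $M$,
\[
\acc_\delta(D_1)\le\acc_{\delta'}(D_2)+\sqrt{\eta/(\delta'-\delta)}.
\]
If $D$ and $D'$ are genotype data with any two values of $\mu$ in the range \eqref{A2}, then $\acc_\delta(D)\le\acc_{\delta'}(D')+o(1)$.
\end{corollary}

\begin{theorem}\label{T2}
Fix a history and assume \eqref{A1}. If $\mu\le\tau\ell^{-4}$, then $\Inf(\sigma;D)=o(M)$ for either kind of data, uniformly in the distribution of $\sigma$.
\end{theorem}

\begin{theorem}\label{T3}
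Assume \eqref{A1} and \eqref{A2}, the island history, and independent uniform labels. Suppose that $R,\tau,\omega,\nu$ are known. When $K=2$, write the labels as $\pm1$.
\begin{enumerate}
\item[(a)] Let $4\la\gamma>1$. For every $K_0$ there is an estimator $\hat K$ with $\Pr(\hat K=K)\to1$ for each $1\le K\le K_0$. When $K=2$ there are $c>0$ and an estimator $\hat\sigma\in\{\pm1\}^M$ with $\Pr(|\langle\hat\sigma,\sigma\rangle|\ge cM)\to1$.
\item[(b)] Let $4\la\gamma<1$ and $K=2$. Then $\langle\hat\sigma,\sigma\rangle/M\to0$ in probability for every estimator $\hat\sigma\in\{\pm1\}^M$.
\item[(c)] If $\omega=0$, then $\gamma=\left(1+(1+\nu)^{-1/2}\right)^{-2}$.
\end{enumerate}
\end{theorem}

To prove Theorem \ref{T1} we stop the ancestry at a time $T$ slightly larger than $\tau$, after which its evolution does not involve the labels. Up to time $T$ we compare it with a process in which lineages never merge. Most mergers of the true process join disjoint material, and they can far outnumber the individuals. Almost all of them are undone before time $T$, so the state at time $T$ can be recovered with a short list of corrections. We then erase the ages of the shared segments and compute the likelihood of what remains.

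\subsection{A construction of the recent ancestry}\label{Sec:construct}

Put $A=\ell^4$ and $T=A\tau$. Constants $C,c>0$ do not depend on $M$, $\sigma$ or $\mu\le\mu_0$. We write $x\prec y$ for $x\le C\ell^Cy$. By \eqref{A1},
\[
n^2RT^2\prec M,\qquad nT\prec M\tau=\frac{\la}{R\tau}\le CM^{-\zeta/2}.
\]
A nonnegative variable is \emph{negligible} if its mean given $\sigma$ is $O(M^{1-c})$, and a set is negligible if its cardinality is. A mean that is $\prec M\cdot nT$ suffices. A random list is \emph{short} if its mean length is $o(M/\ell)$ and each entry is one of polynomially many possibilities. A short list has entropy $o(M)$, so revealing it lowers any conditional entropy of $\sigma$ by $o(M)$. This remains true when entries are indices of the Poisson points introduced below.

We use three standard facts. First, restricting the coalescent with recombination to some of the genomes or sites gives the same model for those genomes or sites. The other two are the multivariate Mecke formula and the Poincar\'e inequality \citep[Theorems 4.4 and 18.7]{LP}. The first of these computes the mean of a sum over tuples of Poisson points by inserting the tuple into an independent copy of the process. The second gives $\operatorname{Var}F\le V\Delta^2$ if the process has total intensity $V$ and adding one point changes $F$ by at most $\Delta$.

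\paragraph{The free process} Fix $\sigma$, and write $\sigma_a$ for the label of genome $a$.
\begin{enumerate}
\item Each genome has independent Poisson processes of \emph{cuts} and \emph{mutations} on $(0,R)\times(0,T)$, with intensities $1$ and $\mu$. We call both \emph{points}. The cuts of a genome up to time $t$ divide it into \emph{pieces}.
\item Pieces migrate independently by the rules of the history. At a cut, both new pieces inherit the deme.
\item Two overlapping pieces of genomes $a\ne b$, with intersection $J$, produce \emph{candidates} $(a,b,J,t)$ at rate $\bar\kappa$. A candidate is a \emph{contact} with probability $\kappa_\alpha(t/\tau)/\bar\kappa$ if both pieces are in deme $\alpha$, and is not one if their demes differ. For $t\ge\tau$ this probability is $1/\bar\kappa$.
\item Let $e=(u,v)$ be a pair of cuts, possibly equal, at sites $x_u\le x_v$, and let $d_e=x_v-x_u$. Once both cuts have occurred and $t>\tau$, the pair \emph{rings} at rate $1$. Each ring has an independent exponential lifetime of rate $d_e$. It \emph{survives} if the lifetime extends past $T$.
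\end{enumerate}

A candidate is \emph{interior} if both ends of $J$ are cuts. By the Mecke formula, the interior candidates of a pair of genomes have mean measure $\bar\kappa(R-y)4t^2e^{-2ty}\,dt\,dy$, where $y=|J|$. In the variables $s=t/\tau$ and $z=2\tau y$ this is
\begin{equation}\label{mecke}
\bar\kappa\,\frac{\la}{M}\left(1-\frac yR\right)2s^2e^{-sz}\,ds\,dz,\qquad s<A,\quad y<R.
\end{equation}
Given such a candidate, the other points are Poisson, except that $a$ and $b$ have no cuts in $J\times(0,t)$.

Let $\Omega$ be the event that, for all $t\le T$, every piece at time $t$ has length at most $C\ell/t$, and every genome has at most $C(\ell+|I|t)$ points in $I\times(0,t]$ for every interval $I$. Poisson tail bounds over a polynomially fine grid give $\Pr(\Omega^c)\le R^{-100}$ for large $C$. The counts below have second moments at most $R^{50}$, so $\Omega^c$ contributes $O(1)$ to their means and will be ignored. On $\Omega$, a sum over dyadic distances gives, for every site $x$ and $t\le T$,
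\begin{equation}\label{dyadic}
\sum_{\text{cuts }v\text{ up to time }t}\min\left(t,|x-x_v|^{-1}\right)\le Cnt\ell.
\end{equation}

The \emph{size} of a candidate is $1+T|J|$ plus the number of points in the closure $\bar J$ on the genomes of the individuals involved. On $\Omega$ it is $\prec T\min(R,1/t)$. Hence
\begin{equation}\label{sizes}
\E\sum_{\text{candidates}}\text{size}^2\prec n^2\int_0^T(1+Rt)\,T^2\min(R,1/t)^2\,dt\prec M.
\end{equation}
By the Cauchy--Schwarz inequality, a negligible set of candidates has negligible total size.

\paragraph{The true process} We regard supports as open sets, from which a split removes its site. The components of a support are \emph{blocks}. Two consecutive blocks of a lineage are joined by a \emph{link} $e=(u,v)$, where cut $u$ is the right end of the first block and cut $v$ is the left end of the second. Every link has an exponential lifetime of rate $d_e$, at whose end the lineage splits there. This accounts for recombination between blocks.

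A point of genome $a$ at site $x$ is \emph{effective} if, at its time, $a$ is the smallest of the genomes that inherit $x$ from the same lineage as $a$. An effective cut splits that lineage at $x$, and an effective mutation is passed to all those genomes. This accounts for recombination within blocks and for mutation.

A piece of genome $a$ is \emph{solitary} if it is by itself a lineage, ancestral only to $a$. It is \emph{sound} if, in addition, it is in the same deme as in the free process. Sound pieces migrate as in the free process. Two overlapping sound pieces merge at their contacts, and we call these contacts \emph{regular}. For $t>\tau$, two disjoint sound pieces merge when the pair formed by their facing ends rings, and the new link takes the lifetime of the ring. All other mergers, moves and lifetimes use independent auxiliary clocks with the rates of the model.

Every possible transition has its own clock with the correct rate. So this is the coalescent of Section \ref{Sec:methods} up to time $T$. We continue it after $T$ with fresh randomness.

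\begin{lemma}\label{L:sound}
Condition on all points, assume $\Omega$, and let $t\le T$. A pair $e$ is a link at time $t$ with probability at most $\bar\kappa\min(t,1/d_e)$. A piece present at time $t$ fails to be sound with probability at most $Cnt\ell$.
\end{lemma}

\begin{proof}
A cut is the right end of at most one block and the left end of at most one block. So $e$ becomes a link only when the two lineages holding its ends merge. This has rate at most $\bar\kappa$, and the link then lasts at most an exponential time of rate $d_e$. The first bound follows.

A block that meets a closed interval $I$ either has an end in $I$ or is one of at most $n$ blocks covering $I$. Hence at all times up to $t$,
\begin{equation}\label{blocks}
\#\{\text{blocks meeting }I\}\le Cn(\ell+|I|t).
\end{equation}
Let $p$ be a piece of genome $a$ at time $t$. Until $a$ coalesces with another genome at some site of $p$, all of $p$ lies in one block. By \eqref{blocks} and $|p|\le C\ell/t$, such a coalescence has rate at most $Cn\ell$. If none has occurred by time $t$, the cuts bounding $p$ were effective and $p$ is a block. It is then solitary unless one of its ends belongs to a link. By \eqref{dyadic} and the first bound, $p$ is therefore solitary except with probability $Cnt\ell$.

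Finally, fix a site of $p$. Its true and free demes agree until an opportunity to move, in either process, occurs while the piece containing it is not solitary. Opportunities occur at rate $C/\tau$ on $(0,\tau)$ and at finitely many fixed times. So the mean number of such opportunities up to time $t$ is at most $Cnt\ell$.
\end{proof}

Contacts are dependent through the demes of their pieces. The next lemma removes this dependence.

\begin{lemma}\label{L:ideal}
There is a set of candidates, called \emph{ideal contacts}, that differs from the set of contacts by a negligible set and has the following property. Given the points, candidates and rings, it contains the candidates $(a,b,J,t)$ independently, with probabilities $\kappa_{\sigma_a,\sigma_b}(t/\tau)/\bar\kappa$.
\end{lemma}

\begin{proof}
Condition on the points, candidates and rings. Realize migration by attaching to each piece its opportunities and independent uniform variables that decide its moves. Each candidate has two \emph{lines}, the nested sequences of pieces leading to its two pieces. Whether it is a contact depends on the variables along these lines and on one uniform variable of its own.

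On each line take the longest initial stretch that it shares with any other line. Replace the variables on this stretch by a fresh copy, used for this line only, and repeat the decisions. All lines now have independent variables, so the new decisions have the stated law.

A decision changes only if an old or new opportunity falls in a replaced stretch. For a stretch of duration $t'$ this has probability at most $Ct'/\tau$. Two lines of one genome, leading to intervals whose left ends are $d$ apart, coincide for time at most $C\ell/d$. The mean number of candidates of a given genome with left end in a given interval of length $d$ is $\prec nT(1+dT)$. Summing $\min(1,C\ell/(d\tau))$ over dyadic $d$, and using the Mecke formula, gives $\prec nT$ for each candidate. The mean number of changes is thus $\prec M\cdot nT$.
\end{proof}

\subsection{The state at time $T$ does not require the ages}

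An ideal contact $(a,b,J,t)$ between different individuals $i,j$ is \emph{isolated} if it is interior and $\bar J$ meets the closed interval of no other ideal contact involving $i$ or $j$. The remaining ideal contacts are negligible. Indeed, the mean number that are not interior is at most $Cn^2T$, and the mean number within individuals is $\prec1$. Any other is met by a second ideal contact with probability $\prec nT$ times its size, so \eqref{sizes} applies.

For an isolated contact, the points of $a$ and $b$ in $J\times(t,T)$ are \emph{late}. The mutations of $a$ and $b$ in $J\times(0,t)$ are \emph{private}. For genotypes, all mutations in $J\times(0,T)$ on the other genomes of $i$ and $j$ are also private.

Let $Y$ be the record of all points and ideal contacts, with the following erasures at every isolated contact. We erase $t$ and the times of the two end cuts, the late points and the private mutations. We keep their positions and which of these three kinds they are. For genotypes we also erase the genome of each private mutation, keeping only its individual. By isolation, different contacts erase different variables.

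Let $n_h$ be the number of cuts whose time is erased, so that $\E n_h\prec M$ by \eqref{sizes}. Let $\mathcal R$ be the set of pairs of unerased cuts that have a surviving ring. Given $Y$, the set $\mathcal R$ is independent of $\sigma$.

Let $X$ consist of the lineages at time $T$ and the columns of $D$, with their positions, that come from mutations before time $T$. A \emph{shared segment} of two genomes is a maximal interval on which their coalescence time is constant and less than $T$, ignoring finitely many sites. This time is its \emph{age}.

\begin{lemma}\label{L:state}
The shared segments, the contacts, the regular contacts and the isolated contacts coincide up to a negligible set. Moreover, $X$ is a function of $Y$, $\mathcal R$ and a short list.
\end{lemma}

\begin{proof}
Consider three lists:
\begin{enumerate}
\item[(i)] the shared segments, without their ages;
\item[(ii)] the pairs formed by a point $(x,t')$ of a genome $a$ and a genome $b$, such that $x$ lies in a shared segment of $a$ and $b$ of age less than $t'$;
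\item[(iii)] the links at time $T$.
\end{enumerate}
Together with the positions and genomes of the points, these determine $X$. List (i) tells which genomes have coalesced at each site. List (ii) tells which points are effective and which genomes they affect, and so gives the columns. The material of a genome on the two sides of a site lies in one block unless an effective cut at that site affected the genome. Every interior site of a block is crossed in this way by some genome. So the blocks are determined, and list (iii) joins them into lineages.

If the genome of a mutation was erased and the mutation occurs in (ii), we name the genome in that entry. If it does not occur in (ii), it is a singleton, and its genotype column depends only on its individual.

We predict (i) and (ii) by treating the ideal contacts as shared segments of age $t$, and we predict (iii) by $\mathcal R$. These predictions are functions of $(Y,\mathcal R)$. It remains to count their errors.

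\emph{List (i).} By Lemma \ref{L:sound}, the contacts that are not regular have mean number $\prec nT\cdot n^2RT^2$ and mean total length $\prec nT\cdot n^2RT$. Each regular contact $(a,b,J,t)$ produces the shared segment $J$, of age $t$. We bound the other shared segments by comparing means.

Write $\kappa(t)=\kappa_{\sigma_a,\sigma_b}(t/\tau)$. The contacts of $a$ and $b$ have mean number $\int_0^T\kappa(t)(1+2Rt)\,dt$ and mean total length $R\int_0^T\kappa(t)\,dt$. At a fixed site $x$, the lineages of $a$ and $b$ move independently until they coalesce, so their coalescence time has density at most $\kappa(t)$. Given that it equals $t$, the time at $x+y$ can differ only if one of these two lineages recombines in $(x,x+y)$ before $t$. This has probability at most $2ty$. Summing over a grid of mesh $y\to0$, Fatou's lemma bounds the mean number of shared segments that end before $R$ by $R\int_0^T2t\kappa(t)\,dt$. A shared segment ends at $R$ with probability at most $\int_0^T\kappa(t)\,dt$.

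Thus the mean number of shared segments is at most that of contacts. The bound on the density gives the same for the mean total length. Subtracting the regular contacts from both sides, the remaining shared segments obey the bounds found for contacts that are not regular. With Lemma \ref{L:ideal}, this proves the first assertion of the lemma and shows that the errors in (i) are negligible.

\emph{List (ii).} Whether a contact or a shared segment of age $t$ is regular is decided at time $t$, and later points are independent of the past. So the mean number of later points on those that are not regular is at most $2(1+\mu)T$ times their mean total length. This is negligible. The points on the candidates changed in Lemma \ref{L:ideal} are negligible by \eqref{sizes}.

\emph{List (iii).} An error at $e=(u,v)$ requires one of the following events.
\begin{enumerate}
\item[(a)] A merger before time $\tau$ creates the link $e$, and its lifetime extends past $T$.
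\item[(b)] After time $\tau$, a ring of $e$ or a merger creating $e$ occurs while the piece ending at $u$ or the piece starting at $v$ is not solitary, and the lifetime extends past $T$.
\item[(c)] The link $e$ has a lifetime extending past $T$, but is destroyed by a merger with a lineage whose support meets $[x_u,x_v]$.
\item[(d)] The pair $e$ has a surviving ring and contains an erased cut.
\end{enumerate}
In (a) both cuts occur before $\tau$. By the Mecke formula, the mean number of such pairs is at most
\[
\bar\kappa\tau\left(nR\tau+\frac{n^2R\tau^2}{T-\tau}\right)=O(M/A).
\]
Given the points, (b) occurs at time $t$ at mean rate $\prec nTe^{-d_e(T-t)}$, by Lemma \ref{L:sound}. By the same lemma and \eqref{blocks}, (c) occurs at mean rate at most
\[
C\min(T,1/d_e)\,e^{-d_e(T-t)}\,n(\ell+d_eT)\prec nTe^{-d_e(T-t)}.
\]
So (b) and (c) have probability $\prec nT\min(T,1/d_e)$. By \eqref{dyadic}, the sum over $e$ is $\prec nT\cdot nRT\cdot nT$, which is negligible. By \eqref{dyadic} again, (d) has mean count $\prec nT\,\E n_h$, also negligible.

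The mean number of errors is therefore $O(M/\ell^4)$, and they form a short list.
\end{proof}

\subsection{The likelihood after the ages are erased}

The \emph{mark} of an interior ideal contact $(a,b,J,t)$ is $(2\tau|J|,0)$ for genotypes. For phased data it is $(2\tau|J|,k)$, where $k$ counts the mutations of $a$ and $b$ in $J\times(0,t)$. Let $G_Y$ be the graph of isolated contacts whose marks lie in cells. It is a function of $Y$. We write $|G\triangle G'|$ for the number of labelled edges by which two graphs differ.

\begin{lemma}\label{L:poisson}
For every binning, $G$ can be coupled with the construction above so that $|G\triangle G_Y|$ is negligible.
\end{lemma}

\begin{proof}
Given the points, the numbers of interior ideal contacts between $i<j$ with mark in $B$ are independent Poisson variables. Call their means $F_{ijB}$. At each time, an added point alters a bounded number of intervals or marks for this pair, so it changes $F_{ijB}$ by at most $CT$. The Poincar\'e inequality gives $\operatorname{Var}F_{ijB}\le CRT^3$. By \eqref{mecke} and Lemma \ref{L:ideal},
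\[
\E F_{ijB}=\frac{4\la}M\left(f_{\sigma_i,\sigma_j}(B)+O\left(\frac1{R\tau}+e^{-cA}\right)\right).
\]
Couple each count monotonically with a Poisson variable of mean \eqref{means}. The mean total difference is $\prec M^2\sqrt{R\tau^3}+M/(R\tau)+Me^{-cA}\le CM/\sqrt{R\tau}$. Removing the contacts that are not isolated makes a further negligible change.
\end{proof}

\begin{lemma}\label{L:entropy}
For every $\eta>0$ there is a binning such that $\Ent(\sigma\mid G)\le\Ent(\sigma\mid Y)+\eta M$ for large $M$ and every distribution of $\sigma$. For genotypes the binning does not depend on $\mu$.
\end{lemma}

\begin{proof}
\emph{The likelihood of $Y$.} Let $n_a(t)$ be the number of cuts of genome $a$ up to time $t$. Given $\sigma$ and the points, the ideal contacts have density
\[
\prod_{(a,b,J,t)}\kappa_{\sigma_a,\sigma_b}(t/\tau)\cdot
\exp\Big(-\sum_{a<b}\int_0^T\kappa_{\sigma_a,\sigma_b}(t/\tau)\,(1+n_a(t)+n_b(t))\,dt\Big).
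\]
Omitting the erased cuts changes the exponent by at most $CnTn_h$, whatever their times are. Write $\kappa=1+(\kappa-1)$ and recall that $\kappa-1$ vanishes after time $\tau$. For all $\sigma$ and all values of the erased variables, the exponent is then a function of $Y$ alone, minus
\[
V(\sigma)=\sum_{a<b}\int_0^\tau\left(\kappa_{\sigma_a,\sigma_b}(t/\tau)-1\right)(1+2Rt)\,dt,
\]
plus an error of absolute value at most
\[
\xi_0=CnTn_h+Cn\sum_a\int_0^\tau|n_a(t)-Rt|\,dt.
\]
Here $\xi_0$ is evaluated at the actual cuts. It is negligible, because the second term has mean at most $Cn^2\tau\sqrt{R\tau}\le CM/\sqrt{R\tau}$.

Now integrate over the erased variables. By isolation, they do not enter the constraints imposed by any other ideal contact. Let $\chi=1$ for genotypes and $\chi=0$ for phased data. Consider an isolated contact with $m$ late points and $k$ private mutations. For given $t$, its erased variables range over a set of measure $t^2(T-t)^m(t+\chi T)^k$. The last factor arises because, for genotypes, a private mutation may lie before $t$ on one genome or at any time on the other. Let $\pi_{m,k}$ be the probability density on $(0,A)$ proportional to
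\begin{equation}\label{post}
s^2(A-s)^m(s+\chi A)^k,
\end{equation}
and put $\rho_{r,r'}(m,k)=\int\kappa_{r,r'}(s)\pi_{m,k}(s)\,ds$.

Let $S$ list the individuals involved in ideal contacts that are not isolated, with their labels. This is a short list, and given $(Y,S)$ the factors from those contacts are constant. So the posterior of $\sigma$ given $(Y,S)$ is proportional to
\begin{equation}\label{posterior}
\Pr(\sigma)\,1\{\sigma\text{ agrees with }S\}\,e^{-V(\sigma)}\prod_{\text{isolated}}\rho_{\sigma_i,\sigma_j}(m,k),
\end{equation}
times a factor between $e^{-\xi_0}$ and $e^{\xi_0}$.

\emph{Replacing the factors.} Replace each $\rho_{r,r'}$ in \eqref{posterior} by $f_{r,r'}(B)/f(B)$ if the mark lies in a cell $B$, and by $1$ otherwise. Let $\xi_1$ be the sum over isolated contacts of the largest resulting change in $\log\rho_{r,r'}$. We choose the binning so that $\E\xi_1\le\eta M/4$ for large $M$.

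By \eqref{mecke}, the mean measure of $(s,z,m,k)$ over isolated contacts is at most $CM\Lambda$, where
\[
d\Lambda=2s^2e^{-sz}\,\Poi\big(m;(1+\mu)(A-s)z\big)\,\Poi\big(k;\mu(s+\chi A)z\big)\,ds\,dz,\qquad s<A.
\]
The three exponents add up to a quantity free of $s$. So under $\Lambda$, the conditional density of $s$ given $(z,m,k)$ is $\pi_{m,k}$.

Let $w=\int_0^1\pi_{m,k}$. Then $1-w\le\rho_{r,r'}\le1+\bar\kappa w$. For $s<1$ and $A\ge4$, \eqref{post} gives $\pi_{m,k}(s+1)\ge e^{-2m/A}\pi_{m,k}(s)$, so $1-w\ge we^{-2m/A}$. Treating $w\le1/2$ and $w>1/2$ separately, we obtain
\begin{equation}\label{logrho}
|\log\rho_{r,r'}|\le Cw(1+m/A).
\end{equation}

Let the cells cover $\mathcal U=(1/q,q]\times\{0,\dots,q\}$, with only $k=0$ for genotypes. In the integral of \eqref{logrho} over marks outside $\mathcal U$ we may replace $w$ by $1_{s<1}$. That integral is therefore at most
\[
C\sum_{k'}\int_0^\infty 1_{(z,k')\notin\mathcal U}\int_0^1(1+z)\,2s^2e^{-sz}\Poi(k';\nu sz)\,ds\,dz.
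\]
Without the indicator this expression is finite, so it tends to $0$ as $q\to\infty$. Fix a large $q$.

On marks in $\mathcal U$, the measure $2s^2e^{-sz}\,ds\,dz$ is finite. Fix $s,z$ and, for phased data, $k$. Let $A\to\infty$, and write $s'$ for the argument of $\pi_{m,k}$.

For phased data, $m/A\to(1+\nu)z$ in probability. The density $\pi_{m,k}$ is proportional to $s'^{\,k+2}(1-s'/A)^m$. This converges to $s'^{\,k+2}e^{-(1+\nu)zs'}$ and is at most $s'^{\,k+2}e^{-ms'/A}$.

For genotypes, $(m-k)/A\to z$ and $(m+k)/A$ stays bounded in probability, uniformly in $\mu\le\mu_0$. The density is proportional to $s'^{\,2}(1-s'/A)^m(1+s'/A)^k$. This converges to $s'^{\,2}e^{-zs'}$ and is at most $s'^{\,2}e^{-(m-k)s'/A}$.

In both cases dominated convergence shows that $\rho_{r,r'}$ tends in probability to $f_{r,r'}/f$, evaluated at the mark. The bound \eqref{logrho} gives uniform integrability. The function $\log(f_{r,r'}/f)$ is uniformly continuous on $\mathcal U$. So for narrow enough cells, $\E\xi_1\le\eta M/4$ when $M$ is large.

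\emph{Conclusion.} After the replacement and normalization, \eqref{posterior} is a distribution $\pi$ that depends only on $(G_Y,S)$. Its logarithm differs from that of the true posterior by at most $2(\xi_0+\xi_1)$. By Gibbs' inequality,
\[
\Ent(\sigma\mid G_Y,S)\le\E[-\log\pi(\sigma)]\le\Ent(\sigma\mid Y,S)+\eta M/2+o(M).
\]
On the right, $\Ent(\sigma\mid Y,S)\le\Ent(\sigma\mid Y)$. By Lemma \ref{L:poisson}, $(G_Y,S)$ is a function of $G$ and a short list, so the left side is at least $\Ent(\sigma\mid G)-o(M)$.
\end{proof}

\subsection{Reading the segments from the markers}

\begin{lemma}\label{L:detect}
Assume \eqref{A1} and \eqref{A2}. For every binning, the coupling of Lemma \ref{L:poisson} satisfies $\E|\hat G\triangle G|=o(M)$, uniformly in $\sigma$.
\end{lemma}

\begin{proof}
\emph{Falsely quiet windows.} Fix a comparison $(\mathcal I,\mathcal I')$ and a window. Let $\mathcal E$ be the event that no shared segment between a genome of $\mathcal I$ and a genome of $\mathcal I'$ meets the window. We claim that
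\begin{equation}\label{false}
\Pr(\mathcal E\text{ and the window is quiet})\prec\tau^2.
\end{equation}

Restrict the process to $\mathcal I\cup\mathcal I'$. Call a site \emph{informative} if, throughout the time interval $[2,3]$, some lineage is ancestral there to exactly $\mathcal I$. If $\mathcal I$ and $\mathcal I'$ have no common lineage at a site at time $T$, then the site is informative with conditional probability at least an absolute constant $p_0>0$.

Take a grid of $q=\lceil\ell^{3/2}\rceil$ sites in the window, with spacing $d=h/q$. Then $d\ge1$ and $dT\ge c\ell^{3/2}$. For two grid sites, let $Z(t)\le4$ be the number of lineages whose support contains both. It increases by one at rate at most $16\bar\kappa$, and decreases by one at rate at least $dZ$. Hence
\[
\frac{d}{dt}\E Z\le C-d\,\E Z,\qquad \frac{d}{dt}\E Z(Z-1)\le C\,\E Z-2d\,\E Z(Z-1),
\]
and so $\E Z(Z-1)\le C(e^{-dt}+d^{-2})$.

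On $[T,3]$ we couple the genealogies at the grid sites with independent Kingman coalescents started from the same partitions. A pair of lineages with exactly one grid site in common drives the corresponding merger in both systems. For a pair with several grid sites in common, the independent system uses a fresh clock at each of those sites. The systems agree until such a pair merges or a fresh clock rings. The rate of this is at most $C$ times the sum of $Z(Z-1)$ over pairs of sites. So the coupling fails with probability at most $Cq^2(e^{-dT}+d^{-2})\prec\tau^2$.

By the Chernoff bound, the probability that $\mathcal E$ holds and at most $p_0q/2$ grid sites are informative is thus $\prec\tau^2+e^{-p_0q/8}\prec\tau^2$. If the informative sites of the window have measure less than $p_0h/4$, then at least half of the translates of the grid contain at most $p_0q/2$ of them. So on $\mathcal E$ their measure is at least $p_0h/4$, except with probability $\prec\tau^2$. In that case, given the genealogy, the number of discordant markers is Poisson with mean at least $\mu p_0h/4\ge p_0\ell^2/4$. This proves \eqref{false}.

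There are $\prec M^2R\tau$ choices of comparison and window. So the mean number of falsely quiet windows is $\prec M\tau$.

\emph{Matching runs to contacts.} Let $z_0>0$ be the smallest left end of a cell. Call a pair of individuals \emph{spoiled} if one of the following holds.
\begin{enumerate}
\item[(a)] It has a falsely quiet window, or more than one candidate.
\item[(b)] Its shared segments, contacts, regular contacts and isolated contacts do not all coincide, or $G$ and $G_Y$ differ on it.
\item[(c)] It has an isolated contact with $2\tau|J|\ge z_0/2$ such that $J$ comes within $h$ of $R$, or $2\tau|J|$ is within $4\tau h$ of an end of a cell. For phased data we also include such contacts with two private mutations within $h$ of each other, or one within $2h$ of an end of $J$.
\end{enumerate}
The mean number of pairs with two or more candidates is $\prec M^2(RT^2)^2\prec1$, so the pairs in (a) are negligible. Those in (b) are negligible by Lemmas \ref{L:state} and \ref{L:poisson}. The measure $2s^2e^{-sz}\,ds\,dz$ is finite on $z\ge z_0/2$, and $\tau h\to0$. So by \eqref{mecke} and dominated convergence, the mean number of pairs in (c) is $o(M)$.

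An unspoiled pair with no contact has no quiet window, and so has no edge in either graph. Otherwise it has a single contact $(a,b,J,t)$, which is regular. All its quiet windows meet $J$ and belong to the comparison containing $a$ and $b$. If $2\tau|J|<z_0/2$, neither graph has an edge.

In the remaining case, at each site of $J$ the genomes $a$ and $b$ coalesce with each other before either coalesces with any other genome. So $J$ contains no opposite homozygotes, and for phased data its discordant markers are exactly the private mutations. All windows inside $J$ are therefore quiet. There is one run, its length is within $2h$ of $|J|$, and its count $k$ is that of the contact. Thus $\hat G$ and $G$ agree on the pair.

Finally, $\hat G$ has at most one edge on each pair, and the mean number of edges of $G$ on pairs with several edges is $O(1)$. So the spoiled pairs contribute $o(M)$.
\end{proof}

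\subsection{Proofs of Theorem \ref{T1} and Corollary \ref{C1}}

\begin{proof}[Proof of Theorem \ref{T1}]
Take the binning of Lemma \ref{L:entropy} for $\eta/2$, and the coupling of Lemma \ref{L:poisson}. The data are obtained from $X$ with fresh randomness, by a rule that does not involve $\sigma$. By Lemmas \ref{L:state} and \ref{L:poisson}, $(X,G)$ is a function of $(Y,\mathcal R)$ and a short list. Since $\mathcal R$ is independent of $\sigma$ given $Y$,
\[
\Ent(\sigma\mid D,G)\ge\Ent(\sigma\mid X,G)\ge\Ent(\sigma\mid Y)-o(M)\ge\Ent(\sigma\mid G)-\eta M/2-o(M).
\]

For a labelled graph $G'$, let $\pi_{G'}$ be the posterior of $\sigma$ in the Poisson model when $G=G'$. The finitely many numbers $f_{r,r'}(B)$ are positive, because $\kappa_{r,r'}(s)=1$ for $s\ge1$. So adding or removing an edge changes $\log\pi_{G'}(\sigma)$ by at most $C$. By Gibbs' inequality and Lemma \ref{L:detect},
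\[
\Ent(\sigma\mid D)\le\Ent(\sigma\mid\hat G)\le\E[-\log\pi_{\hat G}(\sigma)]\le\Ent(\sigma\mid G)+o(M).
\]
The two displays give \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
This is the usual pinning argument \citep{Montanari}. By the chain rule,
\[
\sum_i\Inf(\sigma_i;D_1\mid D_2,\sigma_1,\dots,\sigma_{i-1})=\Inf(\sigma;D_1\mid D_2)\le\eta M.
\]
So for some $i$ with $\lfloor\delta M\rfloor\le i-1\le\lfloor\delta'M\rfloor$, the $i$-th term is at most $\eta/(\delta'-\delta)$. By Pinsker's inequality, adding $D_1$ to $D_2$ and the first $i-1$ labels raises the best probability of guessing $\sigma_i$ by at most $\sqrt{\eta/(\delta'-\delta)}$. By exchangeability, the accuracy from each of $D$, $\hat G$, $G$ is nondecreasing in the size of the panel. This gives the first claim.

For the second claim, compare $D$ with $G$ and then $G$ with $D'$, using the intermediate panel fraction $(\delta+\delta')/2$. The law of $G$ is the same in both comparisons, and $\eta$ is arbitrary.
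\end{proof}

\subsection{Too few markers give no information}

\begin{proof}[Proof of Theorem \ref{T2}]
The mean number of mutations before time $\tau$ is at most $\mu Rn\tau\le2\la\ell^{-4}$. Generate the later mutations from an independent Poisson process of intensity $\mu$ on $(0,R)\times(0,\infty)$. A point $(x,y)$ is placed at position $y$ along the branches of the tree at $x$ above time $\tau$, provided that their total length exceeds $y$. This length is stochastically at most twice the maximum of $n-1$ standard exponential variables. So the mean number of points with $y>6\ell$ that are placed is at most $2\mu nR^{-2}$.

Hence, with probability $1-o(1)$, $D$ equals the data $D'$ produced by the later points with $y\le6\ell$. It follows that
\[
\Inf(\sigma;D)\le\Inf(\sigma;D')+\log2+\Pr(D\ne D')M\log K=\Inf(\sigma;D')+o(M).
\]

Let $\mathcal X$ be the set of sites of these points, so that $\E|\mathcal X|=6\mu R\ell$. The cuts and $\mathcal X$ are independent of $\sigma$ and of each other. The data $D'$ depend on $\sigma$ only through the partition of the pairs $(a,x)$, $x\in\mathcal X$, into lineages at time $\tau$. For pairs lying in solitary pieces, this partition is given by the cuts. By Lemma \ref{L:sound}, the mean number of other pairs is at most
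\[
Cn\cdot\mu R\ell\cdot n\tau\ell\le CM\ell^2\mu/\tau\le CM/\ell^2.
\]
Listing each of them with the first pair of its lineage gives a short list. So $\Inf(\sigma;D')=o(M)$.
\end{proof}

\subsection{The sample size needed to resolve the subpopulations}

\begin{proof}[Proof of Theorem \ref{T3}(a)]
We guess the labels of a few individuals and propagate the guess by the linear estimator of \citet{KS}; compare \citet{KMS}. We then check the guess on edges that were held out, as in \citet{HS}. We first analyze the procedure on $G$.

Choose a binning with $\theta=4\la\sum_Bg(B)^2/f(B)>1$. Give an edge labelled $B$ the weight $w_B=g(B)/f(B)\le1$. Choose $\varepsilon>0$ with $\theta'=(1-\varepsilon)\theta>1$. Hold out each edge independently with probability $\varepsilon$, and let $\mW$ be the weighted adjacency matrix of these edges. Given $\sigma$, it is independent of the remaining \emph{training} edges. Let $\mZ$ be the $M\times K$ indicator matrix of the labels. Off the diagonal,
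\[
\E[\mW\mid\sigma]=\frac\varepsilon M\mZ\Theta\mZ',\qquad
\Theta=\Big(4\la\sum_Bg(B)-\theta\Big)\mathbf1\mathbf1'+K\theta\,\mathbf I.
\]
Since $g\le f$, all eigenvalues of $\Theta$ are at least $\theta$.

Make each individual a \emph{seed} independently with probability $\delta$. A \emph{guess} is a number $K'\le K_0$ and a map $\psi$ from the seeds to $\{1,\dots,K'\}$. For $r\le K'$ put
\[
y_r(i)=\frac1{\delta\,(\theta')^j}\sum_{\text{paths}}\Big(\prod_{\text{edges}}w_B\Big)\left(K'1_{\psi(v)=r}-1\right).
\]
The sum is over self-avoiding paths of $j$ training edges from $i$ to a seed $v$. Let $\bar y_r(i)$ be $y_r(i)$ truncated to $[-L_0,L_0]$, and let $\mU$ be the $M\times K'$ matrix with entries $1+\bar y_r(i)$. \emph{Accept} the guess if all eigenvalues of $\mU'\mW\mU/M$ exceed $\varepsilon\theta/2$. Let $\hat K$ be the largest $K'$ among accepted guesses. We choose the constants $L_0$, $\delta$, $j$ in this order.

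Consider the true guess. The neighborhood of depth $j$ of an individual converges in law to a multitype Poisson branching tree, and two neighborhoods are asymptotically independent. In this tree, a vertex of type $r'$ has on average $(1-\varepsilon)4\la f_{r',r''}(B)/K$ children of type $r''$ along edges labelled $B$. Let $y^{(j)}$ be the value of $y_r$ at the root. It equals $1/\theta'$ times the weighted sum of the values $y^{(j-1)}$ of the children. By induction, its mean given the root type $r'$ is $K1_{r'=r}-1$. The variance formula for compound Poisson sums, averaged over the root type, gives
\[
\E(y^{(j)})^2=K-1+\E(y^{(j-1)})^2/\theta',\qquad \E(y^{(0)})^2=(K-1)/\delta.
\]
So $\E(y^{(j)})^2\le C_0=1+K_0\theta'/(\theta'-1)$ whenever $(\theta')^j\ge K_0/\delta$.

Truncation changes each conditional mean by at most $KC_0/L_0$. Hence $\mZ'\mU/M$ converges in probability to a matrix whose entries are within $C_0/L_0$ of those of the identity. Fix $L_0$ so large that the matrix
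\[
\mathbf S=\varepsilon\,(\mZ'\mU/M)'\,\Theta\,(\mZ'\mU/M)
\]
of the true guess has all eigenvalues at least $3\varepsilon\theta/4$, with probability tending to one.

Now condition on $\sigma$, the seeds and the training edges, and fix any guess. Each entry of $\mU'\mW\mU$ is the sum of a function bounded by $2(L_0+1)^2$ over a Poisson process of mean $O(M)$. By Bernstein's inequality,
\[
\Pr\left(\|\mU'\mW\mU/M-\mathbf S\|>\varepsilon\theta/8\right)\le Ce^{-cM},
\]
where $c$ does not depend on $\delta$ or $j$. With probability tending to one there are at most $K_0^{2\delta M+1}$ guesses. Choose $\delta$ with $2\delta\log K_0<c$, and then $j$ as above. With probability tending to one, the deviation is at most $\varepsilon\theta/8$ for all guesses. The true guess is then accepted. No guess with $K'>K$ is accepted, because $\mathbf S$ has rank at most $K$. Both conclusions hold with a margin of $\varepsilon\theta/8$.

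Next run the procedure on $\hat G$, with the same seeds and the same split of the common edges. By Lemma \ref{L:detect}, the graphs differ in $o(M)$ edges, in probability. Row $i$ of $\mU$ can change only if $i$ is within distance $j$, in $G$, of an end of such an edge. Balls of radius $j$ and degrees in $G$ have bounded second moments. By the Cauchy--Schwarz inequality, these individuals and their total degree are both $o(M)$. Since $\mU$ has bounded entries, $\mU'\mW\mU/M$ and $\mZ'\mU/M$ change by $o(1)$, uniformly over guesses. So $\Pr(\hat K=K)\to1$.

Finally let $K=2$, and take any accepted guess with $K'=2$. Its matrix $\mathbf S$ has eigenvalues at least $\varepsilon\theta/4$, so $|\det(\mZ'\mU/M)|\ge c$. The columns of $\mU$ are $\mathbf1\pm\bar y_1$, and both subpopulations have $M/2+o(M)$ members. Therefore
\[
|\det(\mZ'\mU/M)|=|\langle\bar y_1,\sigma\rangle|/M+o(1).
\]
Independent signs $\hat\sigma_i$ with means $\bar y_1(i)/L_0$ have the required overlap.
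\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(b)]
We use a second moment calculation of the kind in \citet{MNS}. Let $\theta=4\la\gamma<1$, and take the binning and coupling of Theorem \ref{T1}. Let $\mathcal L_\sigma$ be the likelihood ratio of $G$ given $\sigma$ with respect to the graph for $K=1$, and write $\E_0$ for expectation under the latter. By the Cauchy--Schwarz inequality, $\sum_Bg(B)^2/f(B)\le\gamma$. Hence
\[
\E_0\mathcal L_\sigma\mathcal L_{\sigma'}
=\exp\Big(\frac{4\la}M\sum_B\frac{g(B)^2}{f(B)}\sum_{i<j}\sigma_i\sigma_j\sigma_i'\sigma_j'\Big)
\le\exp\Big(\frac{\theta\langle\sigma,\sigma'\rangle^2}{2M}\Big).
\]
Let $\sigma,\sigma'$ agree in their first $p$ coordinates and be independent and uniform elsewhere. With $\xi$ standard normal, and using $\cosh x\le e^{x^2/2}$, the mean of the right side is at most
\[
\E\exp\left(\xi p\sqrt{\theta/M}+\theta\xi^2/2\right)=(1-\theta)^{-1/2}\exp\Big(\frac{\theta p^2}{2M(1-\theta)}\Big).
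\]
Relative entropy is at most the logarithm of the second moment of the likelihood ratio. So $\Inf(\sigma_1,\dots,\sigma_p;G)\le C(1+p^2/M)$, where $C$ depends only on $\theta$.

By independence of the labels, exchangeability and Theorem \ref{T1},
\[
(p-1)\,\Inf(\sigma_2;D,\sigma_1)\le\Inf(\sigma_1,\dots,\sigma_p;D)\le C(1+p^2/M)+\eta M.
\]
Take $p=\lceil\sqrt\eta M\rceil$. Since $\eta$ is arbitrary, $\Inf(\sigma_2;D,\sigma_1)\to0$. Pinsker's inequality then gives $\E|\E[\sigma_1\sigma_2\mid D]|\to0$. For any estimator,
\[
\E\langle\hat\sigma,\sigma\rangle^2/M^2\le1/M+\E|\E[\sigma_1\sigma_2\mid D]|\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(c)]
Let $\Gamma_j$ be independent gamma variables of shape $j$, with distribution functions $P_j$. For $\omega=0$,
\[
f(z,k)=\frac{2(k+1)(k+2)\nu^k}{(1+\nu)^{k+3}z^3},\qquad \frac{g(z,k)}{f(z,k)}=P_{k+3}((1+\nu)z).
\]
Integration by parts gives
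\[
(k+1)(k+2)\int_0^\infty x^{-3}P_{k+3}(x)^2\,dx=\Pr(\Gamma_{k+3}<\Gamma_{k+1}).
\]
This is the probability of at least $k+3$ heads in $2k+3$ fair tosses. It equals $\frac12-a_{k+2}$, where $a_j=\binom{2j}j4^{-j}$. Put $u=(1+\nu)^{-1/2}$. Then $\gamma=u^2\sum_k(1-u^2)^k(1-2a_{k+2})$, which is $1/4$ when $\nu=0$. For $\nu>0$, the identity $\sum_ja_j(1-u^2)^j=1/u$ gives
\[
\gamma=1-2u^2\,\frac{u^{-1}-1-(1-u^2)/2}{(1-u^2)^2}=\frac1{(1+u)^2}.\qedhere
\]
\end{proof}

\section{Conclusion}

For recently separated subpopulations in the regime \eqref{A1}, the problem of assigning individuals under the coalescent with recombination reduces to the same problem for a Poisson graph of shared segments. The reduction holds for general histories with migration and admixture, and it loses arbitrarily little information per individual. For unphased genotypes, only the lengths of the segments matter. Markers are needed to find the segments, and once there are enough for that purpose, more of them do not improve the limiting accuracy. Resolution is then set by the number of individuals, the population size and the length of the genome.

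\end{document}
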